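# Worst-case and typical conditioning of the matrix equation $X-\sum_{i=1}^{m}A_i^*X^{-1}A_i=Q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_1,\dots,A_m$ be independent $n\times n$ complex Gaussian matrices with entries of variance $1/n$, and let $Q=qI$. For fixed $m\ge2$ we prove that, with probability tending to one as $n\to\infty$, the Frobenius-norm condition numbers of the positive definite solution are bounded by a constant depending only on $m$, for all $q>0$ at once. For bounded $q$, an averaged fixed point iteration then reaches accuracy $\epsilon$ in $O(\log^2n+\log(1/\epsilon))$ steps. We also determine the limiting spectrum of the solution and the limiting convergence factor of the basic iteration. The results extend to bounded nonscalar $Q$ with a positive limiting spectrum and no outliers. For $m=1$ the absolute condition number has no such bound. For arbitrary coefficients we give a sharp perturbation bound in the Thompson metric, with no smallness assumption.

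## 1. Introduction

The subject of this paper is the equation
$$X-\sum_{i=1}^mA_i^*X^{-1}A_i=Q,\tag{1.1}$$
with $A_i\in\mathbb C^{n\times n}$ and $Q>0$. It has exactly one positive definite solution $X$, which is the limit of the basic iteration
$$X_0=Q,\qquad X_{k+1}=F(X_k),\qquad F(Y)=Q+\sum_iA_i^*Y^{-1}A_i.\tag{1.2}$$

For $m=1$, Eq. (1.1) is a Riccati equation from filtering and control [2, 3]. For $m>1$ it belongs to a class arising in interpolation theory [4]. Perturbation estimates for this class and for the equation with a plus sign are given in [5, 6], and contraction arguments for related equations in [7]. The closest work is that of Li [1], who obtained three perturbation bounds and formulas for the condition numbers, and observed values close to 1 in an example. For small perturbations, two of her bounds require $\sum\|A_i\|^2<\beta^2$, where $\beta I$ is a lower bound for $X$. The third bound and the condition numbers involve the inverse of the linearized operator. This leaves open how large the condition numbers are when $Q$ is small compared with the $A_i$.

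We answer this question in the worst case and for Gaussian coefficients, the standard test of typical conditioning [8]. For $Q=qI$ and $\|A_i\|=1$, the condition numbers can be as large as a constant times $1/q$. Our main result, Theorem 5.1, shows that for $m\ge2$ Gaussian terms they are, with high probability, bounded independently of both $n$ and $q$. With one Gaussian term the absolute condition number is not (Theorem 5.2).

The closest probabilistic results known to us concern operator scaling [9, 10]. Their spectral-norm estimates require the number of terms to grow with $n$, and they use a convex potential. Here two terms suffice, and no potential is used.

Section 2 collects the tools. Section 3 solves the equation in the limit $n\to\infty$. Section 4 gives the worst-case perturbation bound, Section 5 proves the main theorem, and Section 6 contains two examples.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and also for the norms they induce on linear maps of Hermitian matrices. The spectral radius is $\rho(\cdot)$, the Thompson metric is $d(Y,Z)=\|\log(Y^{-1/2}ZY^{-1/2})\|$, and $\ell=\log n$. Put $\kappa=\sum\|A_i\|^2$ and
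$$B_i=X^{-1}A_i,\quad \Phi(W)=\sum_iB_i^*WB_i,\quad \Phi^\dagger(W)=\sum_iB_iWB_i^*,\quad \mathbf L=I+\Phi .$$
The derivative of $F$ at $X$ is $-\Phi$, so $\rho(\Phi)$ is the convergence factor of (1.2). As in [1], the condition number is
$$c(X)=\frac1\xi\max_{(E_1,\dots,E_m,H)\ne0}\frac{\big\|\mathbf L^{-1}\big(\xi_0H+\sum_i\xi_i(B_i^*E_i+E_i^*B_i)\big)\big\|_F}{\|(E_1,\dots,E_m,H)\|_F},\tag{1.3}$$
where $H$ is Hermitian. Unit weights give $c_{abs}$. The weights $\xi=\|X\|_F$, $\xi_0=\|Q\|_F$, $\xi_i=\|A_i\|_F$ give $c_{rel}$.

## 2. Preliminaries

Consider the space whose orthonormal basis consists of the words of length at most $k$ in the letters $1,\dots,m$. Let $l_i$ send $w$ to $iw$, or to $0$ if $|w|=k$, and let $e$ be the inclusion of the block of the empty word. The first lemma combines a contraction argument with the standard continued fraction on a tree; compare [7, 11].

**Lemma 2.1.** *Let the data lie in a unital $C^*$-algebra, and put $\varepsilon=(1+\kappa\|Q^{-1}\|^2)^{-1}$. Then (1.1) has a unique positive invertible solution, $\|X_k-X\|\le\|Q\|\varepsilon^{-2}(1-\varepsilon)^k$, and*
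$$X_k^{-1}=e^*(I\otimes Q+T)^{-1}e,\qquad T=\sum_i(l_i\otimes A_i-l_i^*\otimes A_i^*)=-T^*.\tag{2.1}$$

*Proof.* For $Y\ge Q$ we have $Q\le F(Y)\le Q/\varepsilon$. If also $Y\le(1+t)Z$ with $t\ge0$, then
$$F(Z)\le(1+t)F(Y)-tQ\le(1+(1-\varepsilon)t)F(Y).$$
This gives existence, uniqueness and the error bound. Formula (2.1) follows by induction on $k$, taking the Schur complement at the empty word. ∎

The coefficients are called *Gaussian* if all their entries are independent circularly symmetric complex Gaussian variables of variance $1/n$. Then $\|A_i\|\to2$, so $\kappa\le5m$ with probability tending to one.

A deterministic sequence $Q_n>0$ is *regular with limit $\nu$* if its eigenvalue distribution converges to a probability measure $\nu$ with compact support in $(0,\infty)$, and it has no outliers. This means that every neighbourhood of the support contains the spectrum for large $n$.

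For free probability we refer to [12]. Let $a_1,\dots,a_m$ be standard circular elements and let $q$ have law $\nu$. We take them to be $*$-free in a von Neumann algebra with a faithful normal tracial state $\tau$.

**Lemma 2.2** [13]. *Let the coefficients be Gaussian and $Q_n$ regular. Almost surely, for every $*$-polynomial $P$, the normalized trace and the norm of $P(A,Q_n)$ converge to those of $P(a,q)$.*

**Lemma 2.3** [14, Theorem 1.1]. *There is $c_0=c_0(m)>0$ with the following property. Let $0<\delta\le1$, and let $P\neq0$ be a $*$-polynomial of degree at most two whose coefficients are matrices of order at most $e^{c_0n\delta^2}$. For Gaussian $A_i$,*
$$\mathbb P\{\|P(A)\|\ge(1+\delta)\|P(a)\|\}\le\frac{n}{c_0\delta}e^{-c_0n\delta^2}.$$

Both results are stated in the references for GUE matrices. They apply to the Hermitian and skew-Hermitian parts of the $A_i$.

We extend Lemma 2.3 to rational expressions by linearization, as in [15]. Consider expressions $r=r_n$ built from $I\otimes A_i$, $I\otimes A_i^*$ and constant matrices tensored with the identity, by a bounded number of sums, products and inversions of square matrices. Call $r$ *tame* if:

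- the constant matrices, which may be rectangular, have norms $\ell^{O(1)}$ and dimensions $\exp(\ell^{O(1)})$;
- at $A=a$, all the inverses exist and have norms $\ell^{O(1)}$.

**Lemma 2.4.** *Let $r$ be tame and the coefficients Gaussian. For large $n$, with probability at least $1-1/n$, the matrix $r(A)$ is defined and $\|r(A)\|\le\|r(a)\|+1/\ell$. The threshold for $n$ depends only on $m$ and the implied constants.*

*Proof.* Let $S$ be a square pencil of degree one and order $\exp(\ell^{O(1)})$, with $\|S(a)^{\pm1}\|\le\ell^{O(1)}$. Apply Lemma 2.3 to $1+\|S(a)\|^2-S^*S$, with $\delta$ a suitable negative power of $\ell$. Outside an event of probability $e^{-\sqrt n}$, we get $\|S(A)^{-1}\|\le2\|S(a)^{-1}\|$.

Every subexpression of $r$ has the form $uS^{-1}v$, with such a pencil $S$ and constant $u,v$. Indeed, for a linear term $p$, a sum, a product and an inverse, use respectively
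$$\begin{pmatrix}1&-p\\0&1\end{pmatrix},\qquad S_1\oplus S_2,\qquad\begin{pmatrix}S_1&-v_1u_2\\0&S_2\end{pmatrix},\qquad\begin{pmatrix}S&v\\u&0\end{pmatrix}.$$
By Schur complements, $r(A)$ is defined and has norm $\ell^{O(1)}$, outside an event of probability $O(e^{-\sqrt n})$.

Apply this conclusion to $(t-r^*r)^{-1}$, for $t$ in a grid of mesh $1/n$ running from $\|r(a)\|^2+\ell^{-2}$ to the bound just obtained for $\|r(A)\|^2$. It follows that $r(A)^*r(A)$ has no eigenvalue in this interval. ∎

The next lemma is the usual projection argument for free products; see [16].

**Lemma 2.5.** *Let $\mathcal V$ and $\mathcal N$ be free with amalgamation over $\mathcal D$, with trace-preserving conditional expectation $E$ onto $\mathcal D$. If $z\in\mathcal V$, $Ez=0$, and $(y_w)$ is a finite family in $\mathcal N$, then*
$$\Big\|\sum_wy_wzy_w^*\Big\|\le2\|z\|\,\Big\|\sum_wy_wy_w^*\Big\|^{1/2}\,\big\|[E(y_w^*y_{w'})]_{w,w'}\big\|^{1/2}.$$

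*Proof.* In the $L^2$ space of the amalgamated free product, let $p$ project onto the alternating centred words that begin in $\mathcal V$. Then $z=pz+(1-p)zp$, and $pyp=E(y)p$ for $y\in\mathcal N$. Hence the row $(y_wp)_w$ has squared norm at most $\|[E(y_w^*y_{w'})]\|$. Apply the Cauchy–Schwarz inequality to each of the two terms. ∎

**Lemma 2.6** [17]. *For $0<\delta<1$, the orthogonal projections of rank $r$ in $\mathbb C^n$ can be covered by $(C_0/\delta)^{2r(n-r)}$ sets of diameter at most $\delta$ in the spectral norm, where $C_0\ge1$ is absolute.*

## 3. Positive definite solution of Eq. (1.1) in large dimension

Let $x$ be the solution of $x=q+\sum a_i^*x^{-1}a_i$. In this section $\Phi$ and $\Phi^\dagger$ are formed with $b_i=x^{-1}a_i$.

**Theorem 3.1.** *Let $m\ge1$, let the coefficients be Gaussian, and let $Q_n$ be regular with limit $\nu$. Almost surely the eigenvalue distribution of $X$ converges, without outliers, to a measure $\mu$. It is the unique probability measure with compact support in $(0,\infty)$ whose transform $g(s)=\int(t+s)^{-1}d\mu(t)$ satisfies*
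$$g(s)=\int\frac{d\nu(t)}{t+s+m\,g(g(s))},\qquad s\in\Omega=\mathbb C\setminus(-\infty,0].\tag{3.1}$$

The obstacle is that $x$ depends on the $a_i$. We remove it by using fresh coefficients at each depth of the continued fraction. This extends the fact that a power of a circular element is distributed like a product of free copies [18].

Take $*$-free copies $(a_{1,h},\dots,a_{m,h},q_h)$ of the data for $h\in\mathbb Z$. Let $\mathcal N_h$ be the von Neumann algebra generated by the copies with index at least $h$, and let $E_h$ be the conditional expectation onto it.

Call a word in $a_i,a_i^*,q$ *balanced* if it has equally many starred and unstarred letters $a_i$. Read it from the left, starting at height $h$, and relabel it as follows. At height $j$:

- $a_i^*$ becomes $a_{i,j}^*$ and raises the height by one;
- $a_i$ becomes $a_{i,j-1}$ and lowers the height by one;
- $q$ becomes $q_j$.

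Denote this map by $\iota_h$.

**Lemma 3.1.** *The map $\iota_h$ extends to a trace-preserving isometric $*$-homomorphism on the $C^*$-algebra generated by the balanced words. The elements $x_h=\iota_h(x)$ lie in $\mathcal N_h$ and satisfy*
$$x_h=q_h+\sum_ia_{i,h}^*x_{h+1}^{-1}a_{i,h}.\tag{3.2}$$

*Proof.* By the free Wick formula, the trace of a word is a sum over noncrossing pairings that join each $a_i$ to an $a_i^*$. Each region cut out by a pairing contributes the trace of the product of its letters $q$.

The subword between two paired letters is balanced. Thus paired letters receive the same height index, and so do all letters $q$ in one region. Relabelling therefore changes neither the admissible pairings nor their contributions. So $\iota_h$ preserves traces, and it preserves norms because the traces are faithful. The last assertions follow by applying $\iota_h$ to (1.2). ∎

**Proof of Theorem 3.1.** By Lemma 2.1, the solution is a uniform limit of polynomials in the data as long as $\kappa$ and $\|Q^{\pm1}\|$ stay bounded. Lemma 2.2 gives the convergence, with $\mu$ the law of $x$.

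In (3.2), $x_{h+1}$ has law $\mu$ and is free from the $h$-th copy of the data. The sum in (3.2) is therefore a free compound Poisson element with $R$-transform $m\,g(-z)$, and it is free from $q_h$. Adding $R$-transforms gives (3.1) for large $s$; this is the Marchenko–Pastur equation [19]. Both sides are analytic on $\Omega$.

Let $\mu'$ be another solution. Replace $x_k$ by an element of law $\mu'$ that is free from all the data, and run (3.2) down to $h=0$. Each step reproduces the law $\mu'$. By the contraction in Lemma 2.1, the result tends to $x_0$ as $k\to\infty$. Hence $\mu'=\mu$. ∎

We next study the linearized equation. Define $\sigma>0$, and then the smaller root $\lambda$, by
$$\sigma=\int\frac{d\nu(t)}{t+(m+1)\sigma},\qquad\lambda+\frac m\lambda=\left(\int\frac{d\nu(t)}{(t+(m+1)\sigma)^2}\right)^{-1}.\tag{3.3}$$
For $s\in\Omega$ put $\omega_s(t)=|t+s|^{-2}$ and $\theta(s)=\tau(\omega_s(x))$. Put
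$$b_{i,h}=x_{h+1}^{-1}a_{i,h},\qquad\Phi_h(W)=\sum_ib_{i,h}^*Wb_{i,h},\qquad\Phi_{h,k}=\Phi_h\cdots\Phi_{k-1}.$$
A dagger denotes the adjoint with respect to $\tau$. The case $k=1$ of (3.4) below is a form of the eigenvector overlap formula of [20].

**Lemma 3.2.** *Let $s_0=s\in\Omega$ and $s_{j+1}=g(s_j)$. Then*
$$E_k\Phi_{0,k}^\dagger(\omega_s(x_0))=m^k\theta(s_0)\cdots\theta(s_{k-1})\,\omega_{s_k}(x_k).\tag{3.4}$$
*Moreover $m|s_1|^2\theta(s_1)\le1$, $g(\sigma)=\sigma$, and $m\theta(\sigma)=\lambda<1$.*

*Proof.* Write $R=(x_0+s)^{-1}$ and $a=a_{i,0}$. The Wick formula gives $\tau(aP)=\sum\tau(P_1)\tau(P_2)$, summed over the factorizations $P=P_1a^*P_2$. Expanding $R$ for large $s$, we obtain for $w\in\mathcal N_1$
$$\tau(aRa^*w)=g(s)\tau(w)-g(s)\tau(x_1^{-1}aRa^*w).$$
By analyticity, for all $s\in\Omega$,
$$E_1(b_{i,0}Rb_{i,0}^*)=x_1^{-1}-(x_1+g(s))^{-1}.$$
Take imaginary parts and use $\operatorname{Im}g(s)=-\theta(s)\operatorname{Im}s$. This proves (3.4) for $k=1$, with real $s$ covered by continuity. The general case follows by successive conditioning.

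The imaginary part of (3.1) gives
$$\theta(s)=\chi(s)\big(1+m\theta(s_1)\theta(s)\big),\qquad\chi(s)=\int\frac{d\nu(t)}{|t+s+ms_2|^2}\ge|s_1|^2.$$
Hence $m|s_1|^2\theta(s_1)\le1$. By (3.1), the positive fixed point of $g$ is $\sigma$. At $s=\sigma$ the last display says that $m\theta(\sigma)$ is a root of the second equation in (3.3).

Finally, $\Phi_0(x_1)=x_0-q_0$, so (3.4) gives
$$m\theta(\sigma)\,\tau(\omega_\sigma(x)x)=\tau\big(\omega_\sigma(x)(x-q)\big).$$
Thus $m\theta(\sigma)<1$. The product of the two roots is $m$, so this is the smaller one. ∎

The constants in the next theorem do not depend on a lower bound for $q$.

**Theorem 3.2.** *Let $m\ge2$ and $q\le M$, and put $D_j=\lambda^{-j}(\Phi^\dagger)^j((x+\sigma)^{-2})$. There is $C=C(m,M)$ such that, for all $j\ge0$,*
$$C^{-1}\le x\le C,\qquad C^{-1}\le D_j\le C,\qquad\|D_{j+1}-D_j\|\le Cm^{-j/2}.$$

*Proof.* All constants below depend only on $m$ and $M$. By (3.3), $\sigma^2<1/(m+1)$ and $1/\sigma\le M+\sqrt{m+1}$. Also $\lambda=m\theta(\sigma)\ge m\sigma^2$. The proof has three steps.

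(1) *Bounds for $x$.* For $t,u>0$,
$$\frac u{t+u}\le\frac{\sigma^2}{(t+\sigma)^2}+\frac{2u}\sigma,$$
because $1-\sigma^2/(t+\sigma)^2\le2t/\sigma$. Integrating and using $m\theta(\sigma)<1$ gives
$$mu\,g(u)\le\frac1{m+1}+\frac{2mu}\sigma .$$
For $s>0$ and $u=g(s)$, Eq. (3.1) gives $1\le(M+s)u+mu\,g(u)$. With $M'=M+2m/\sigma$ we conclude that
$$m\,g(s)\ge\frac{m^2}{(m+1)(s+M')}\ge\frac4{3(s+M')}.\tag{3.5}$$

We locate the bottom $\alpha_0$ of the spectrum of $y=x_0-q_0$ as in [21]. Let $f(u)=m\,g(u)-1/u$ for $u>0$. The function $s\mapsto\tau((y+s)^{-1})$ maps $(-\alpha_0,\infty)$ onto an interval $(0,u_0)$. The $R$-transform of $y$ gives $f(\tau((y+s)^{-1}))=-s$, so $f<\alpha_0$ on $(0,u_0)$.

If $u_0<\infty$, then $f'(u_0)=0$, since otherwise the transform of $y$ would continue analytically through $-\alpha_0$. The function $u^2f'(u)=1-m\tau(u^2(x+u)^{-2})$ decreases, so $f$ decreases beyond $u_0$. In either case $f\le\alpha_0$ everywhere. By (3.5),
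$$x_0\ge y\ge f(6M')\ge\alpha:=\frac1{42M'},\qquad x_0\le\beta:=M+\frac{4m}\alpha .$$

(2) *A smoothing estimate.* Let $E$ be the conditional expectation onto $\mathcal D=W^*(x_0)$. We claim that there are constants $k_0$ and $C$ such that
$$E\,\Phi_{0,k_0}(W)\le C\tau(W)\qquad\text{for }0\le W\in\mathcal N_{k_0}.\tag{3.6}$$

Since $\Phi_h(x_{h+1})\le x_h$, we have $\Phi_{0,k}(1)\le\beta/\alpha$. Taking traces in (3.4) therefore gives
$$m^k\theta(s_1)\cdots\theta(s_k)\le\beta/\alpha.\tag{3.7}$$
From $m|s_1|^2\theta(s_1)\le1$ and $\theta(s_1)\ge(\beta+|s_1|)^{-2}$ we get $|s_1|\le\beta/(\sqrt m-1)$. The resolvent identity and the Cauchy–Schwarz inequality give
$$|s_{j+1}-\sigma|\le|s_j-\sigma|\sqrt{\theta(s_j)/m}.$$
By (3.7), $|s_k-\sigma|\le Cm^{-k}$ for all $k\ge1$ and all $s\in\Omega$.

Choose $k_0$ so that $|s_{k_0}-\sigma|\le\sigma/2$. Then (3.4) and (3.7) yield
$$\tau\big(\omega_s(x_0)\Phi_{0,k_0}(W)\big)\le\frac{4m\beta}{\alpha\sigma^2}\,\tau(\omega_s(x_0))\,\tau(W).$$
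Up to positive factors, the $\omega_s$ include all Poisson kernels of the upper half-plane. A finite signed measure with nonnegative Poisson integral is nonnegative. This proves (3.6).

(3) *Bounds for $D_j$.* The spectrum of $\sum a_ia_i^*$ is $[(\sqrt m-1)^2,(\sqrt m+1)^2]$. By step (1), $C^{-1}D_0\le D_1\le CD_0$. Applying powers of $\Phi^\dagger$ gives
$$C^{-1}D_j\le D_{j+1}\le CD_j.\tag{3.8}$$

Fix $k\ge k_0$, and write
$$D_{h,k}=\iota_k(D_{k-h})=\lambda^{h-k}\Phi_{h,k}^\dagger(\omega_\sigma(x_h))\in\mathcal N_h .$$
For a word $w$ of length $k$ put
$$b_w=b_{w_k,k-1}\cdots b_{w_1,0},\qquad y_w=\lambda^{-k/2}D_{0,k}^{-1/2}b_w,\qquad z=D_{-1,0}-D_{0,0}.$$
Then
$$\sum_wy_wzy_w^*=D_{0,k}^{-1/2}D_{-1,k}D_{0,k}^{-1/2}-1,\qquad\sum_wy_w\omega_\sigma(x_0)y_w^*=1.$$
In particular $\|\sum y_wy_w^*\|\le C$.

The element $z$ lies in the algebra $\mathcal V$ generated by $x_0$ and the copy of the data with index $-1$. This copy is free from $\mathcal N_0$, so $\mathcal V$ and $\mathcal N_0$ are free over $\mathcal D$. Also $\|z\|\le C$, and $Ez=0$ by (3.4) at $s=\sigma$.

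It remains to estimate the last factor in Lemma 2.5. By (3.8),
$$[E(y_w^*y_{w'})]\le C\lambda^{-k}\,[E(b_w^*D_{k_0,k}^{-1}b_{w'})].$$
Changing the sign of one $a_{i,h}$, or permuting $a_{1,h},\dots,a_{m,h}$ for one $h$, is a trace-preserving automorphism that fixes every $x_j$ and fixes $D_{k_0,k}$. Hence the last matrix in brackets is diagonal, and each diagonal entry equals
$$m^{-k}E\,\Phi_{0,k_0}(W),\qquad W=\Phi_{k_0,k}(D_{k_0,k}^{-1})\in\mathcal N_{k_0}.$$
By the definition of $D_{k_0,k}$, we have $\tau(\omega_\sigma(x_{k_0})W)=\lambda^{k-k_0}$, so $\tau(W)\le C\lambda^k$. Now (3.6) gives $\|[E(y_w^*y_{w'})]\|\le Cm^{-k}$.

Lemmas 2.5 and 3.1 imply
$$\|D_k^{-1/2}D_{k+1}D_k^{-1/2}-1\|\le Cm^{-k/2}.$$
These bounds are summable. Using (3.8) for a bounded number of initial indices completes the proof. ∎

## 4. Perturbation bounds

In this section the data are arbitrary. Let $\widetilde X$ be the positive definite solution for the data $\widetilde A_i$ and $\widetilde Q>0$.

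**Theorem 4.1.** *Put $E_i=Q^{-1/2}(\widetilde A_i-A_i)Q^{-1/2}$ and $\delta=\|\sum E_i^*E_i\|^{1/2}$. Then*
$$d(X,\widetilde X)\le d(Q,\widetilde Q)+2\operatorname{arsinh}\delta .$$
*The term $2\operatorname{arsinh}\delta$ cannot be decreased for any $\delta>0$, even when $n=2$, $m=1$ and $Q=\widetilde Q=I$.*

*Proof.* Taking the Hermitian part of (2.1) gives
$$X_k^{-1}=e^*\big(I\otimes Q+T^*(I\otimes Q^{-1})T\big)^{-1}e.$$
Inversion and compression do not increase $d$. Thus changing $Q$ with the coefficients fixed moves $X_k$ by at most $d(Q,\widetilde Q)$.

To change the coefficients with $Q$ fixed, reduce to $Q=I$ by congruence. The $l_i$ are contractions with orthogonal ranges, so $\|\widetilde T-T\|\le2\delta$. The matrix $\begin{pmatrix}1&0\\2\delta&1\end{pmatrix}$ has norm $\delta+\sqrt{1+\delta^2}$. Hence, for every vector $v$,
$$\|v\|^2+\|\widetilde Tv\|^2\le\|v\|^2+(2\delta\|v\|+\|Tv\|)^2\le\big(\delta+\sqrt{1+\delta^2}\big)^2\big(\|v\|^2+\|Tv\|^2\big).$$
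The same holds with $T$ and $\widetilde T$ exchanged. Letting $k\to\infty$ proves the bound.

For sharpness take $A_1=\begin{pmatrix}0&t\\t+\delta&0\end{pmatrix}$ and $\widetilde A_1=A_1^T$. Then $X=\operatorname{diag}(u,v)$ and $\widetilde X=\operatorname{diag}(v,u)$, where $uv=v+(t+\delta)^2=u+t^2$. As $t\to\infty$,
$$2\sinh\tfrac12d(X,\widetilde X)=\frac{u-v}{\sqrt{uv}}\longrightarrow2\delta.\qquad∎$$

**Remark 4.1.** An approximation $Y>0$ with residual $R=F(Y)-Y<Q$ solves (1.1) with right-hand side $Q-R$. Hence $d(X,Y)\le d(Q,Q-R)$. The hypothesis $\sum\|Y^{-1}A_i\|^2<1$ of [1, Theorem 5.1] is not needed for this estimate.

## 5. Condition number

### 5.1. Two or more terms

**Theorem 5.1.** *Let $m\ge2$ and $M>0$, and let the coefficients be Gaussian. There is $C=C(m,M)$ such that, for every $\eta>0$, statements (a)–(d) hold with probability tending to one as $n\to\infty$ in each of two settings:*

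- *(I) simultaneously for all $0<Q\le MI$ with $\lambda_{\max}(Q)-\lambda_{\min}(Q)\le(\log n)^{-3}$, where $\nu$ is the point mass at $\|Q\|$;*
- *(II) for any given regular sequence $Q_n\le MI$ with limit $\nu$.*

*(a) $C^{-1}I\le X\le CI$.*

*(b) $c_{abs}(X)$, $c_{rel}(X)$ and $\|\mathbf L^{-1}\|_F$ are at most $C$, and $\|\mathbf L^{-1}\|\le C\log n$.*

*(c) $|\rho(\Phi)-\lambda|\le\eta$, with $\lambda$ given by (3.3).*

*(d) For $0<\epsilon<1$, the averaged iteration $Y_0=I$, $Y_{k+1}=\frac12(Y_k+F(Y_k))$ satisfies $\|Y_k-X\|\le\epsilon$ whenever $k\ge C(\log^2n+\log(1/\epsilon))$.*

Setting (I) contains $Q=qI$ for all $0<q\le M$. It also contains every $Q>0$ of norm at most $(\log n)^{-3}$, however close to singular.

The proof needs two more lemmas. The first says that no well-conditioned congruence makes the coefficients nearly anticommute with a Hermitian matrix.

**Lemma 5.1.** *For $m\ge2$ and $K\ge1$ there is $\gamma>0$ such that Gaussian coefficients have the following property with probability tending to one. We have $\kappa\le5m$, and*
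$$\sum_i\|V_iZ+ZV_i\|_F^2\ge\gamma\|Z\|_F^2,\qquad V_i=Y^{-1/2}A_iY^{-1/2},\tag{5.1}$$
*for all Hermitian $Z$ and all $Y$ with $K^{-1}I\le Y\le KI$.*

*Proof.* Constants depend only on $m$ and $K$.

(1) First let $Z\ne0$ have eigenvalues $1,-1,0$, with multiplicities $r_+,r_-,r_0$. Put
$$r=r_++r_-,\qquad N=r_+^2+r_-^2+2rr_0\ge rn/2,\qquad U=Y^{-1/2}ZY^{1/2}.$$
Then $A_iU+U^*A_i=Y^{1/2}(V_iZ+ZV_i)Y^{1/2}$. It suffices to bound
$$\phi(U)=\Big(\sum_i\|A_iU+U^*A_i\|_F^2\Big)^{1/2}$$
from below by a constant times $\sqrt r$.

The map $V\mapsto VZ+ZV$ has $N$ singular values that are at least 1. So $A\mapsto AU+U^*A$ has $N$ singular values that are at least $K^{-2}$. For fixed $U$, it follows that $nK^4\phi(U)^2$ dominates a sum of $mN$ independent exponential variables of mean one. A sum of $k$ such variables is at most $t$ with probability at most $(et/k)^k$. Therefore
$$\mathbb P\{\phi(U)\le t\sqrt r\}\le(eK^4t^2)^{mN}.\tag{5.2}$$

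Let $P_s$, for $s=1,-1,0$, be the orthogonal projections onto the eigenspaces of $U$. Their exponents in Lemma 2.6 add up to $4r_+r_-+4rr_0\le2N$. Thus there is a deterministic set of at most $(C_0/\delta)^{2N}$ matrices $U'$ of the same form as $U$, such that every $U$ has a representative with $\|P_s-P_s'\|\le\delta$ for all $s$.

The spectral idempotents $\Pi_s$ of $U$ have norm at most $K$, and
$$U-U'=\sum_s(sI-U')(P_s-P_s')\Pi_s .$$
So $U-U'$ has norm at most $6K^2\delta$ and rank at most $2r$. When $\kappa\le5m$, this gives $|\phi(U)-\phi(U')|\le C_1\delta\sqrt r$.

By (5.2), the probability that some representative has $\phi(U')\le2C_1\delta\sqrt r$ is at most $(C_2\delta^{2m-2})^N$. Since $m\ge2$, a fixed small $\delta$ makes this at most $e^{-N}\le e^{-n/2}$. Summing over $(r_+,r_-)$ proves (5.1) for these $Z$, with some constant $\gamma_1>0$.

(2) For general $Z$ we use threshold rounding, as in [22]. Let $f_t(z)=\operatorname{sgn}z$ if $z^2>t$, and $f_t(z)=0$ otherwise. Checking equal and opposite signs separately gives
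$$\int_0^\infty(f_t(z)+f_t(z'))^2dt\le|z+z'|\,(|z|+|z'|).$$
Work in an eigenbasis of $Z$. Step (1) and the Cauchy–Schwarz inequality give
$$\gamma_1\|Z\|_F^2\le\int_0^\infty\sum_i\|V_if_t(Z)+f_t(Z)V_i\|_F^2\,dt\le2K\sqrt{5m}\,\|Z\|_F\Big(\sum_i\|V_iZ+ZV_i\|_F^2\Big)^{1/2}.$$
This proves (5.1). ∎

**Lemma 5.2.** *For $m\ge2$ and $K\ge1$ there is $\eta_0>0$ with the following property. On the event of Lemma 5.1, suppose that the solution $X$ and some matrix $D$ satisfy*
$$K^{-1}I\le X\le KI,\qquad K^{-1}I\le D\le KI,\qquad\Phi^\dagger(D)\le(1+\eta_0)D.$$
*Then (b) and (d) hold for large $n$, with $C=C(m,K)$.*

*Proof.* Put $V_i=X^{-1/2}A_iX^{-1/2}$ and $\Psi(Z)=\sum V_i^*ZV_i$. The substitution $W=X^{1/2}ZX^{1/2}$ turns $\Phi$ into $\Psi$, and $\Psi(I)\le I$. On Hermitian matrices define
$$\langle Z,Z'\rangle=\operatorname{Re}\operatorname{tr}(X^{1/2}DX^{1/2}ZZ'),\qquad|Z|^2=\langle Z,Z\rangle .$$
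This norm is within a factor $K$ of $\|\cdot\|_F$. The Schwarz inequality $\Psi(Z)^2\le\Psi(Z^2)$ and the assumption on $D$ give
$$|\Psi(Z)|^2\le\langle I,\Psi(Z^2)\rangle\le(1+\eta_0)|Z|^2.$$
Next,
$$\sum_i(ZV_i+V_iZ)^*(ZV_i+V_iZ)=\Psi(Z^2)+Z\Psi(I)Z+\Psi(Z)Z+Z\Psi(Z).$$
With $\gamma'=K^{-4}\gamma$, inequality (5.1) therefore implies
$$\gamma'|Z|^2\le(2+\eta_0)|Z|^2+2\langle Z,\Psi(Z)\rangle .$$
Choose $\eta_0=\gamma'/4$ and put $\mathbf M=(I-\Psi)/2$. Expanding the square gives
$$|\mathbf MZ|^2\le(1-\gamma'/8)|Z|^2.\tag{5.3}$$

We also have $\|\mathbf M\|\le1$, so
$$\|\mathbf M^k\|\le\min\{1,K^2\sqrt n\,(1-\gamma'/8)^{k/2}\}.$$
The series $(I+\Psi)^{-1}=\frac12\sum_k\mathbf M^k$ now gives both bounds on $\mathbf L^{-1}$. The bounds on the condition numbers follow from (1.3), because $\|B_i\|\le C$, $\|Q\|_F\le\|X\|_F$ and $\|A_i\|_F\le C\|X\|_F$.

For (d), the map $G(Y)=\frac12(Y+F(Y))$ is nonexpansive for $d$. In the coordinates $Y=X^{1/2}(I+Z)X^{1/2}$ it is
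$$Z\longmapsto\mathbf MZ+\tfrac12\Psi\big(Z^2(I+Z)^{-1}\big).\tag{5.4}$$
If $d(Y,X)=t\le1$, all iterates stay within distance $t$ of $X$, so $Z_k=\mathbf M^kZ_0+O(kt^2)$ in the spectral norm. Consequently there are $k_1=O(\ell)$ and $t_1=1/(C\ell)$ such that $G^{k_1}$ at least halves the distance to $X$ whenever that distance is at most $t_1$.

If $d(Y,X)>t_1$, compare $Y$ with the point at distance $t_1$ from $X$ on a geodesic from $X$ to $Y$. Nonexpansiveness gives
$$d(G^{k_1}(Y),X)\le d(Y,X)-t_1/2 .$$
Since $d(I,X)\le\log K$, the distance falls below $1/n$ after $O(\ell^2)$ steps. From then on the nonlinear term in (5.4) has norm $O(|Z|/n)$. By (5.3), $|Z|$ decreases by a fixed factor at every further step. ∎

**Proof of Theorem 5.1.** Let $K$ be four times the constant of Theorem 3.2 for the bound $M+1$. We may assume that $\eta\le\eta_0$. Since $\Phi^\dagger(D_j)=\lambda D_{j+1}$, Theorem 3.2 provides $j=j(m,M,\eta)$ such that
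$$\|\Phi^\dagger(D_j)-\lambda D_j\|\le\frac\eta{4K}$$
in the free model, for every $\nu$ under consideration.

For the matrix equation put $D=\lambda^{-j}(\Phi^\dagger)^j((X+\sigma I)^{-2})\ge0$. We shall establish, in setting (II) and on a grid in setting (I),
$$\|X^{\pm1}\|\le\frac K2,\qquad\|D^{\pm1}\|\le\frac K2,\qquad\|\Phi^\dagger(D)-\lambda D\|\le\frac\eta{2K}.\tag{5.5}$$
These inequalities suffice even with their right-hand sides doubled. They give (a) and
$$(\lambda-\eta)D\le\Phi^\dagger(D)\le(\lambda+\eta)D.$$
Since $\Phi^\dagger$ is a positive map, this implies (c). Since $\lambda<1$, Lemma 5.2 gives (b) and (d).

In setting (II), (5.5) follows from Lemma 2.2 by polynomial approximation, as in Theorem 3.1.

In setting (I), first take $Q=qI$, where $q\le M+1$ is a positive integer multiple of $\ell^{-3}$. With $k=\lceil\ell^8\rceil$, Lemma 2.1 gives $\|X_k-X\|\le e^{-\ell^2/C}$ for large $n$. This holds in the free model, and for the matrices when $\kappa\le5m$.

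Replace $X$ by $X_k$ in the five expressions in (5.5). By (2.1) and Theorem 3.2, the resulting expressions are tame, uniformly in $q$. Indeed, the tree has $\exp(O(\ell^8))$ vertices, $\|(q+T)^{-1}\|\le\ell^3$, and $j$ is fixed. Lemma 2.4 and a union bound prove (5.5) at all $O(\ell^3)$ grid points.

Every $Q$ in setting (I) is within $2\ell^{-3}$ of a grid point $qI$. Let $X$, $D$ and $\mathbf L$ belong to that grid point. We use the fixed point argument of [1, Theorem 4.3]. The matrix $X+\Delta$ solves the equation with right-hand side $Q$ if
$$\Delta=\mathbf L^{-1}\big(Q-qI+R(\Delta)\big),$$
where $R$ is the Taylor remainder of $F$, and $\|R(\Delta)\|\le C\|\Delta\|^2$ for small $\Delta$.

Since $\|\mathbf L^{-1}\|\le C\ell$, the right-hand side maps the Hermitian ball $\|\Delta\|\le\ell^{-3/2}$ into itself for large $n$. By Brouwer's theorem and uniqueness, the positive definite solution for $Q$ is within $\ell^{-3/2}$ of $X$. Also $\lambda$ is uniformly continuous in $q\in(0,M+1]$. Keeping the same $D$, we obtain (5.5) with doubled right-hand sides for all these $Q$ at once. ∎

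**Remark 5.1.** If $Q=qI$ with $q\ge\sqrt{10m}$ and $\kappa\le5m$, then $\sum\|B_i\|^2\le1/2$, and (b) is immediate. Hence (b) holds simultaneously for **all** $q>0$, with a constant depending only on $m$.

**Remark 5.2.** The constants have not been optimized. The theorem does not cover real Gaussian coefficients, or nonscalar sequences with $\lambda_{\min}(Q_n)\to0$ outside setting (I).

### 5.2. One term

For $Q=qI$, the equations (3.3) reduce to $(m+1)\sigma^2+q\sigma=1$ and
$$(1-\lambda)(m-\lambda)=\tfrac12\lambda q\Big(q+\sqrt{q^2+4m+4}\Big).\tag{5.6}$$

**Theorem 5.2.** *Let $m=1$, let $A_1$ be Gaussian, and let $Q=qI$ with $q>0$ fixed. Almost surely,*
$$\liminf_{n\to\infty}c_{abs}(X)\ge\frac{\sigma^2\lambda}{\sqrt{1-\lambda^2}}.$$
*The right-hand side is of order $q^{-1/4}$ as $q\to0$.*

*Proof.* Write $B=B_1$ and $b=b_1$. We have $c_{abs}\ge\|\mathbf L^{-1}\|_F$. Since $\Phi(X)\le(1-\varepsilon)X$, the norms $\|B^k\|$ decay geometrically, uniformly for large $n$. So the series $\mathbf L^{-1}=\sum(-\Phi)^k$ converges uniformly.

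The largest squared singular value of $\mathbf L^{-1}$ is at least the mean of the squared singular values. By Lemma 2.2,
$$\|\mathbf L^{-1}\|_F^2\ge\sum_{j,k\ge0}(-1)^{j+k}\big|n^{-1}\operatorname{tr}(B^{*j}B^k)\big|^2\longrightarrow\sum_{k\ge0}\tau(b^{*k}b^k)^2.$$
The terms with $j\ne k$ vanish in the limit, because the rotation $a_1\mapsto e^{\mathrm it}a_1$ preserves $\tau$ and fixes $x$.

Since $\sigma^2\omega_\sigma\le1$, Eq. (3.4) gives $\tau(b^{*k}b^k)\ge\sigma^2\lambda^{k+1}$. Summing proves the bound. As $q\to0$, we have $\sigma^2\to1/2$, and (5.6) gives $1-\lambda\sim2^{1/4}\sqrt q$. ∎

## 6. Examples

Both examples are evaluated from exact formulas.

**Example 6.1.** Let $n$ be even, $Q=qI$, and
$$A_1=\dots=A_m=J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad S=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
Then $X=uI$ with $u=q+m/u$, and $\mathbf LS=(q/u)S$. Taking $E_i=JS$ and $H=0$ in (1.3) gives
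$$c_{abs}\ge\frac{2\sqrt m}q,\qquad c_{rel}\ge\frac{2\sqrt m}{qu}\sim\frac2q\quad(q\to0).$$
So Theorem 5.1(b) fails for arbitrary coefficients, whatever the value of $m$. Here $S$ anticommutes with every coefficient, which is the situation excluded by Lemma 5.1.

**Example 6.2.** Take $m\ge2$ Gaussian terms and $Q=qI$. By Theorem 5.1(c) and (5.6), the limiting convergence factor of the basic iteration satisfies
$$1-\lambda\sim\frac{\sqrt{m+1}}{m-1}\,q\qquad(q\to0).$$
Some values of $\lambda$ are listed below.

| $q$ | $1$ | $0.1$ | $0.01$ |
|---|---|---|---|
| $m=2$ | 0.409 | 0.864 | 0.983 |
| $m=3$ | 0.494 | 0.911 | 0.990 |

The basic iteration thus becomes arbitrarily slow as $q\to0$, although the equation stays well conditioned. The slowness comes from an eigenvalue of $\Phi$ near $+1$, which does no harm to $\mathbf L=I+\Phi$. By Theorem 5.1(d), averaging removes it.
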